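# Deletion-Robust Metric k-Center: Nearly Tight Size Exponents for Summaries Against Oblivious Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must be remembered about a data set so that it can still be clustered after $z$ of its points are deleted? We study this question for $k$-center in general metric spaces. The summary may be any bit string. The deleted points are chosen without seeing it and are then given to the algorithm, which must return surviving centers whose cost is within a factor $\alpha$ of the optimum after deletion.

For every integer $t\ge1$, we give a $90t$-approximation that runs in expected polynomial time and stores $\tilde O(tk(1+z/k)^{1/t})$ words, where a word holds one point. Conversely, for $\alpha\ge2$ and $z\ge k\ge2$, some metric requires $\Omega\big(k(z/k)^{1/(36\alpha\log^2\alpha)}/\log\alpha\big)$ words, whatever the encoding. The optimal exponent of $z/k$ is therefore $1/\alpha$, up to a factor $O(\log^2\alpha)$. The lower bound also holds for estimating the diameter after one batch of deletions, where the best previous exponent was $\Omega(1/(\alpha^2\log\alpha))$.

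**Keywords:** k-center clustering, deletion robustness, space complexity

## 1 Introduction

In $k$-center clustering, we choose $k$ points of a data set so as to minimize the largest distance from a data point to its nearest chosen point. Li, Wang, and Mathioudakis [15] introduced a deletion-robust version, motivated by users who withdraw their data. An algorithm first compresses the data set $X$. A set $D$ of $z$ deleted points is then revealed, and the algorithm must cluster $X\setminus D$ without returning to $X$. They keep $O(kz)$ points and obtain a 4-approximation relative to the optimum of $X$. They ask whether the size can be brought toward $k+z$.

Behind this question is a more basic one: how fast must memory grow with the number of deletions? If the summary must be a subset of the data, or if the adversary sees it (the *white-box* setting), an elementary argument shows that $\Omega(kz)$ points are needed (Proposition 2.2). This paper treats the remaining case, where the summary may be encoded and the adversary knows the algorithm but not its random choices (the *gray-box*, or oblivious, setting). We compare against the optimum of the surviving points, which can be far smaller than that of $X$.

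In this case, $k+z$ is not a barrier. The dependence on $z$ can be reduced to any positive power at a constant approximation factor, but no constant factor makes it subpolynomial.

**Related Work.** The two-phase model comes from submodular maximization [17]. The memory needed to answer deletion requests has also been studied in learning theory [8]. In low-dimensional Euclidean space, $k$-center under deletions can be handled by sketching the cells of a fixed grid [5].

The closest results concern the diameter of a dynamic stream. Khanna, Padaki, Singal, and Waingarten [14] show that an $\alpha$-approximation over a metric universe $U$ takes space $|U|^{\Theta(1/\alpha)}$. Neither side of that result settles our question. The upper bound is exponential in the bit length of a point. The lower bound goes through a reduction to linear sketches that needs streams of unrestricted length, as does its Euclidean counterpart [18]. Khanna et al. also describe the communication game with one batch of insertions and one of deletions, and note that its complexity is open for nonlinear protocols.

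Giliberti and Hajiaghayi [9] recently proved a lower bound of $n^{\Omega(1/(\alpha^2\log\alpha))}$ for essentially that game on $n$ points. Their instances are Euclidean, where $n^{O(1/\alpha^2)}$ space suffices [12, 18]. An exponent near $1/\alpha$ therefore requires a different geometry.

**Our Contributions.** The following results hold in the gray-box model of Definition 2.1. The notation $\tilde O$ hides factors polylogarithmic in the number of points and the aspect ratio.

- **An algorithm (Theorem 3.3).** In any metric given by a distance oracle, $\tilde O(tk(1+z/k)^{1/t})$ words suffice for a $90t$-approximation. This gives $\tilde O(k+z)$ words for $t=1$ and $\tilde O(\sqrt{k(k+z)})$ for $t=2$. It also gives an $O(\log n)$-approximation from $\tilde O(k)$ words for any number of deletions.
- **A nearly matching exponent (Theorem 4.1).** For $\alpha\ge2$ and $z\ge k\ge2$, some metric requires $\Omega(k(z/k)^{1/(36\alpha\log^2\alpha)}/\log\alpha)$ words. This holds for arbitrary encodings and unbounded computation.
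- **The diameter game (Corollary 4.5).** The same exponent holds for arbitrary one-way protocols that estimate the diameter in general metrics.

Two limitations remain. The exponents differ by a factor $O(\log^2\alpha)$, and our algorithm covers only $\alpha\ge90$.

## 2 Preliminaries

Let $(U,d)$ be a finite metric space whose nonzero distances lie in $[1,\Delta]$. Each point has a distinct $b$-bit name, viewed as an integer in $[2^b]$. Both phases can evaluate $d$ on points whose names they know. A *word* has $\Theta(b+\log\log(4\Delta))$ bits. Logarithms are to base 2, and $B(x,r)$ is the closed ball of radius $r$ around $x$. For nonempty $S\subseteq Y\subseteq U$, let

$$\mathrm{cost}(S,Y)=\max_{y\in Y}d(y,S),\qquad \mathrm{OPT}(Y)=\min_{S\subseteq Y,\ |S|\le k}\mathrm{cost}(S,Y).$$

**Definition 2.1 ($(\alpha,z)$-Robust Summary).** Fix $U$, $k$, and a bound $2\le n\le 2^b$ on the size of the data set. An *$(\alpha,z)$-robust summary* of size $s$ consists of a randomized encoder and decoder, which may share random bits. The encoder maps $X\subseteq U$ to a string $M\in\{0,1\}^s$. The decoder receives $M$ and $D$. For every $X$ with $|X|\le n$ and every $D\subsetneq X$ with $|D|\le z$, with probability at least $2/3$ it returns a set $S\subseteq X\setminus D$ with

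$$|S|\le k\quad\text{and}\quad \mathrm{cost}(S,X\setminus D)\le\alpha\cdot\mathrm{OPT}(X\setminus D).$$

The summary is *white-box* if, for every $X$, with probability at least $2/3$ the decoder is correct for all such $D$ simultaneously.

Since $\mathrm{OPT}(X\setminus D)\le2\,\mathrm{OPT}(X)$, our upper bound also holds for the benchmark $\mathrm{OPT}(X)$ of [15], with twice the factor. Theorem 4.1 is specific to the benchmark $\mathrm{OPT}(X\setminus D)$.

The next observation explains our choice of model. Its first part uses the familiar attack of repeatedly deleting the reported points (see, e.g., [11]).

**Proposition 2.2.** *Let $\alpha,k,z\ge1$, $n=k(z+1)$, and $b\ge2\log n$. On some metric, every white-box $(\alpha,z)$-robust summary has at least $n\lfloor b/2\rfloor-1$ bits. On the same metric, a gray-box scheme that picks its centers from a stored subset of $X$ must store at least $2n/3$ points in expectation, for some $X$.*

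*Proof.* Let $U=[k]\times[z+1]\times\{0,1\}^{\lfloor b/2\rfloor}$. Distinct points are at distance 1 if their first coordinates agree and at distance $2\alpha$ otherwise. Consider data sets with one point for each pair in $[k]\times[z+1]$. After at most $z$ deletions, a correct answer must contain a survivor from each of the $k$ groups.

With a white-box summary, we can list any group by starting from $D=\emptyset$ and repeatedly adding the reported point of that group to $D$. For some fixing of the random bits, the summary therefore distinguishes at least two thirds of the $2^{n\lfloor b/2\rfloor}$ data sets.

For the second claim, each point is the only survivor of its group for some $D$. It must therefore be stored with probability at least $2/3$. ∎

We use three standard tools.

*Greedy centers.* Gonzalez's algorithm GMM [10] repeatedly picks the point farthest from those already picked. On any nonempty $T\subseteq Y$, its first $\min\{k,|T|\}$ points cover $T$ within distance $2\,\mathrm{OPT}(Y)$. Otherwise, $Y$ would contain $k+1$ points at pairwise distances greater than $2\,\mathrm{OPT}(Y)$.

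*Sparse recovery.* Let $v$ be a vector over a prime field $\mathbb F_p$, indexed by distinct nonzero field elements. Its *syndrome* is the linear function $\sigma_K(v)=(\sum_xv_xx^j)_{0\le j<2K}$. At most one vector with at most $K$ nonzero entries has a given syndrome. Berlekamp–Massey decoding and root finding recover it, or report that there is none, in expected time $\mathrm{poly}(K,\log p)$ (cf. [4, 16]). The syndrome of a set is that of its indicator vector.

*Limited independence* [3]. Let $u\ge4$ be even, and let $Z$ be a sum of $u$-wise independent indicators with mean $\mu$. For every $a>0$,

$$\Pr[|Z-\mu|\ge a]\le8\left(\frac{u\mu+u^2}{a^2}\right)^{u/2}.\tag{1}$$

## 3 Algorithm

We partition $X$ into cells of small diameter so that the survivors occupy few cells. Sparse recovery then yields one survivor from each occupied cell.

The difficulty is that the decoder must know the partition in order to subtract the deleted points. The partition is built on a net of up to $k+z$ points, which is too large to store. However, all but $k$ of these points will be deleted, and so will be handed to the decoder. We build the net by a process that the decoder can *replay* from $D$ and $\tilde O(k)$ further words.

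Let $\mathcal R=\{0,1,2,4,\dots,2^{\lceil\log\Delta\rceil}\}$ be the set of scales. Fix a prime $p$ between $4^{b+1}|\mathcal R|$ and twice that value. An element of $\mathbb F_p$ fits in $O(1)$ words, and $p\ge4n^2|\mathcal R|$. Set

$$L=\lceil\log n\rceil,\quad u=2L+8,\quad\lambda=16u,\quad\tau=(1+\ln n)(1+z/k)^{1/t},\quad K=\lceil k(t\tau+1)\rceil.$$

**Phase 1 (Encode).** At each scale $r$, Algorithm 1 samples the uncovered points at geometrically increasing rates, in the spirit of [1]. It extracts a net $N$ from the samples and partitions $N$ by the following deterministic procedure. The procedure uses the cluster growth of Baswana and Sen [2] to obtain a form of sparse partition [13]. All ties are broken by name.

*Partition$(N,\rho)$.* Initially, every point of $N$ is active and forms its own group, with itself as center. Repeat the following $t$ times.

1. Call a ball $B(o,\rho)$ with $o\in N$ *heavy* if it meets more than $\tau$ groups.
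2. Greedily select groups until every heavy ball meets a selected group.
3. Assign each active point that lies in a heavy ball to a selected group meeting that ball. The points assigned to the same group form a group of the next round, with the same center.
4. Retire the other active points. Those retired from the same group form a *cell*.

After the last round, each remaining group also becomes a cell.

To isolate one survivor per cell, we use the method of [20]. Draw $14L$ independent uniform affine maps $g:\mathbb F_p\to\mathbb F_p$. For each of them and each $j\in\{2,\dots,L+2\}$, call the set $\{x:g(x)<p/2^j\}$ a *test*. Field elements are compared as integers in $\{0,\dots,p-1\}$.

> **Algorithm 1: Encode**
>
> **Input:** Data set $X$ and parameters $k,z,t$.
>
> Draw and store the affine maps and an independent uniform $\xi\in\mathbb F_p$. Then, for each $r\in\mathcal R$:
>
> 1. Set $V\leftarrow X$. For $i=L,L-1,\dots,0$:
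>    - Draw a uniform polynomial $h_i$ over $\mathbb F_p$ of degree less than $u$, and let $A_i=\{x\in V:h_i(x)<p\lambda/2^i\}$.
>    - Redraw until every $x\in V$ satisfies both (i) $|B(x,2r)\cap A_i|\le2\lambda$ and (ii) if $|B(x,2r)\cap V|>2^{i-1}$, then $B(x,2r)$ meets $A_i$.
>    - Store $h_i$ and $\sigma_{2\lambda k}(A_i)$. Remove from $V$ all points within distance $2r$ of $A_i$.
> 2. Scan $\bigcup_iA_i$ in order of name to obtain a maximal subset $N$ with pairwise distances greater than $2r$. If $|N|>k+z$, mark this scale as skipped and go to the next one.
> 3. Run Partition$(N,9r)$. Put each $x\in X$ in the cell of its nearest point of $N$. Call the resulting cells $Z_1,Z_2,\dots\subseteq X$, ordered by the least name of a net point in each.
> 4. Store $\sigma_K((|Z_j|)_j)$ and the fingerprint $\sum_j|Z_j|\xi^j$. For each test $H$, store $\sigma_K((|Z_j\cap H|)_j)$ and $\sigma_K((\sum_{x\in Z_j\cap H}x)_j)$.

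**Phase 2 (Decode).** Algorithm 2 rebuilds the partition, subtracts the deleted points, and uses the smallest scale at which recovery succeeds.

> **Algorithm 2: Decode**
>
> **Input:** The summary and the deletion set $D$.
>
> Try the scales that were not skipped, in increasing order:
>
> 1. Replay Step 1 of Algorithm 1, maintaining only $V\cap D$. In round $i$, compute $A_i\cap D$ from $h_i$, and subtract it to obtain $\sigma_{2\lambda k}(A_i\setminus D)$. The first entry of this syndrome is $|A_i\setminus D|$. Reject the scale if it exceeds $2\lambda k$. Otherwise recover $A_i$ and update $V\cap D$.
> 2. Recompute $N$, its partition, and the cell of each deleted point. Subtract the contribution of $D$ from everything stored in Step 4.
> 3. Decode the vector of survivor counts. Reject the scale if decoding fails or the result disagrees with the fingerprint.
> 4. Decode the vectors of all tests. For each cell with a positive count, find a test that contains exactly one of its survivors, and read that survivor from the corresponding sum. Reject the scale if this fails.
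> 5. Let $T$ be the set of recovered survivors. Return the centers chosen by GMM on $T$.

**Theoretical Analysis.** Fix $X$ and $D$, and write $Y=X\setminus D$.

**Lemma 3.1.** *At every scale $r$, each round of Step 1 of Algorithm 1 needs at most two draws in expectation, and every point of $X$ is within distance $4r$ of $N$. If $r\ge\mathrm{OPT}(Y)$, then $|N|\le k+z$ and $|A_i\setminus D|\le2\lambda k$ for all $i$.*

*Proof.* At the start of round $i$, every $x\in V$ has $|B(x,2r)\cap V|\le2^i$. This holds for $i=L$, and condition (ii) preserves it. Condition (ii) also makes $V$ empty after round 0. Hence every point of $X$ is within $2r$ of a sample and within $4r$ of $N$.

If $2^i\le\lambda$, then $A_i=V$ and both conditions hold. Otherwise, fix $x\in V$ and let $\mu$ be the mean of $|B(x,2r)\cap A_i|$. We have $\mu\le\lambda+1$, and $\mu\ge8u$ whenever the hypothesis of (ii) holds. Apply (1) with $a=15u$ for (i) and with $a=\mu$ for (ii). In both cases the ratio in (1) is below $1/4$, so the failure probability is at most $8\cdot2^{-u}\le1/(32n^2)$. By a union bound, a draw is accepted with probability at least $1/2$.

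If $r\ge\mathrm{OPT}(Y)$, then $Y$ is a union of at most $k$ clusters of diameter at most $2r$. Each cluster contains at most one point of $N$, so $|N|\le k+z$. A cluster containing some $x\in A_i$ lies in $B(x,2r)$, so by (i) it contains at most $2\lambda$ points of $A_i$. ∎

**Lemma 3.2.** *At a scale $r$ that is not skipped, every cell $Z_j$ has diameter at most $(36t+8)r$. If $r\ge\mathrm{OPT}(Y)$, then at most $K$ cells meet $Y$.*

*Proof.* Let $\rho=9r$. Each round of Partition increases the largest distance from an active point to its group's center by at most $2\rho$. The cells of $N$ thus have diameter at most $4t\rho$. Extending them to $X$ adds at most $8r$.

Suppose a round begins with $m$ groups. If there is no heavy ball, no group remains after the round. Otherwise $m>\tau$, and each greedy choice meets at least a $\tau/m$ fraction of the heavy balls not yet met. There are at most $n$ balls, so the number of selected groups is at most $1+(m/\tau)\ln n\le m(1+\ln n)/\tau$. After $t$ rounds, at most $(k+z)/(1+z/k)=k$ groups remain.

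If a ball $B(o,\rho)$ with $o\in N$ contains a point that retires in some round, then the ball is not heavy in that round. It therefore meets at most $\tau$ of the cells created in that round. Consequently, any $k$ such balls together meet at most $kt\tau+k\le K$ cells.

Finally, suppose $y\in Y$ is within distance $r$ of an optimal center. The nearest net points of $y$ and of that center are at distance at most $4r+r+4r=\rho$. So the nearest net points of all survivors lie in $k$ such balls. ∎

**Theorem 3.3.** *For every metric $(U,d)$ as in Section 2 and all integers $k,z,t\ge1$, Algorithms 1 and 2 form a $(90t,z)$-robust summary of*

$$O\big(tk(1+z/k)^{1/t}\log^3n\,\log(2\Delta)\big)$$

*words, including all random seeds. Both algorithms run in expected polynomial time. For each fixed $X$ and $D$, the failure probability is at most $1/(2n)$.*

*Proof.* At each scale, Step 1 of Algorithm 1 stores $O(k\log^2n)$ words and Step 4 stores $O(K\log^2n)$ words. This gives the size bound. The running time follows from Lemma 3.1 and sparse recovery.

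Whenever the replay does not reject, it recovers every $A_i$ exactly, and hence the encoder's partition. The decoded count vector is independent of $\xi$. If it is wrong, it passes the fingerprint check only when $\xi$ is a root of a fixed nonzero polynomial of degree at most $n$. The probability that this happens at any scale is at most $|\mathcal R|n/p\le1/(4n)$. Assume that it does not happen.

Then, at any scale that passes Step 3 of Algorithm 2, at most $K$ cells meet $Y$. All test vectors are supported on these cells and are decoded correctly. If the scale is accepted, $T$ consists of one survivor from each of them.

Let $r^*$ be the least scale with $r^*\ge\mathrm{OPT}(Y)$, so that $r^*\le2\,\mathrm{OPT}(Y)$. By Lemmas 3.1 and 3.2, this scale is not skipped and passes Steps 1–3.

Consider a cell with $m\ge1$ survivors at scale $r^*$, and take $j=\lfloor\log m\rfloor+2$. The partition is independent of the tests. A test with index $j$ contains $\mu\in[1/4,3/4]$ of these survivors in expectation. By pairwise independence, it contains exactly one with probability at least $\mu-\mu^2\ge3/16$. All $14L$ maps fail for this cell with probability at most $(13/16)^{14L}\le1/(4n^2)$. So, except with probability $1/(4n)$, Step 4 also succeeds at $r^*$.

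The decoder therefore stops at some scale $r\le r^*$. Its output has cost at most

$$(36t+8)r+2\,\mathrm{OPT}(Y)\le(72t+18)\,\mathrm{OPT}(Y)\le90t\cdot\mathrm{OPT}(Y).\qquad∎$$

## 4 Lower Bound

We now show that no encoding has a substantially smaller exponent.

**Theorem 4.1.** *Let $\alpha\ge2$, $z\ge k\ge2$, and $b\ge\max\{6,2\log z\}$. There is a metric space with $b$-bit names and $\Delta\le2\alpha$ on which every $(\alpha,z)$-robust summary, even for data sets of at most $z$ points, has*

$$\Omega\left(\frac{kb}{\log\alpha}\left(\frac zk\right)^{1/(36\alpha\log^2\alpha)}\right)$$

*bits. The implied constant is absolute.*

As in [9, 14], the adversary deletes everything except a tight cluster and one distant point. As in [6, 9], we measure what the summary reveals by a submodular entropy function. The new ingredient is the metric.

The basic step hides a set by means of a long sequence of its translates. We apply this step about $\log\alpha$ times, doubling the distance gap each time. To obtain the doubling, we cut the current set into pieces and translate each piece in its own direction.

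Cutting into single points would roughly square the number of pieces at every step, a loss analogous to the squaring in the recurrence of [9]. Instead, we bundle the $y$-th translates of all pieces into one new piece. The number of pieces then grows by only a fixed factor $q$ per step. Working in a free group ensures that the gap still doubles.

**Construction.** Let $\ell=\lfloor\log\alpha\rfloor+2$ and $c=2^{\ell-1}$, so that $\ell\ge3$ and $\alpha<c\le2\alpha$. Fix an integer $q\ge2$. For each $i\in[\ell]$ and $x\in[q^{i-1}]$, introduce a generator $a_{i,x}$. Let $G_i$ be the free group on the generators whose first index is at most $i$. Starting from $W_0=P_{0,1}=\{1\}$, define

$$P_{i,y}=\bigcup_{x\in[q^{i-1}]}a_{i,x}^{\,y}\,P_{i-1,x}\quad(y\in[q^i]),\qquad W_i=\bigcup_{y\in[q^i]}P_{i,y}.$$

The sets $P_{i,y}$ are the *pieces* of $W_i$. Write $W=W_\ell$. Each element of $W$ is determined by one exponent per level. Hence $|W|\le q^{\ell(\ell+1)/2}$, and every element of $W$ has length at most $\sum_iq^i\le2q^\ell$.

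**Hiding a Point.** For a monotone submodular function $f$, write $f(A\mid B)=f(A\cup B)-f(B)$. This quantity is subadditive in $A$ and nonincreasing in $B$. It also satisfies

$$f(A\mid C)\le f(A\mid B\cup C)+f(B\mid C)\le f(A\mid B)+f(B\mid C).\tag{2}$$

**Lemma 4.2.** *Let $G_\ell$ act on the right on a finite set $\Omega$, and let $f:2^\Omega\to[0,s]$ be monotone and submodular. For uniform $\omega\in\Omega$,*

$$\mathbb E\,f(\{\omega\}\mid\omega W)\le\ell s/q.$$

*Proof.* Fix $a\in G_\ell$, $P\subseteq G_\ell$, and an integer $m\ge1$. Put $Q_y=\omega a^yP$. For every $j\in[m]$, the point $\omega a^j$ is also uniform, so

$$\mathbb E\,f\Big(Q_0\,\Big|\bigcup_{y=1}^{m}Q_y\Big)=\mathbb E\,f\Big(Q_j\,\Big|\bigcup_{y=j+1}^{j+m}Q_y\Big)\le\mathbb E\,f\Big(Q_j\,\Big|\bigcup_{y=j+1}^{m}Q_y\Big).$$

Summed over $j\in[m]$, the right-hand side telescopes to at most $s$. The left-hand side is therefore at most $s/m$.

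Apply this with $a=a_{i,x}$, $P=P_{i-1,x}$, and $m=q^i$. The sets $Q_1,\dots,Q_m$ all lie in $\omega W_i$, so $\mathbb E f(\omega P_{i-1,x}\mid\omega W_i)\le s/q^i$. Summing over the $q^{i-1}$ values of $x$ gives $\mathbb E f(\omega W_{i-1}\mid\omega W_i)\le s/q$. Now sum over $i\in[\ell]$ and use (2). ∎

**Keeping the Point Far Away.** We will give every translate of $W$ diameter at most 1. The next lemma shows that the identity still stays far from $W$. Reading a potential off the syllables of a reduced word is an idea familiar from quasimorphisms of free groups [19].

**Lemma 4.3.** *For every $i\in[\ell]$, there is a function $\varphi_i:G_i\to\mathbb R$ such that:*

*(a) $\varphi_i$ is constant on $hP_{i,y}$, for all $h\in G_i$ and $y\in[q^i]$;*

*(b) any two values of $\varphi_i$ on $hW_i$ differ by at most 1, for all $h\in G_i$;*

*(c) $\varphi_i(1)=2^{i-1}$, and $\varphi_i=0$ on $W_i$.*

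*Consequently, $1\notin W(W^{-1}W)^{c-1}$.*

*Proof.* For $i=1$, the pieces are singletons and $1\notin W_1$. The indicator function of the identity has all three properties.

Let $i\ge2$. Abbreviate $G=G_{i-1}$, $\varphi=\varphi_{i-1}$, $P_x=P_{i-1,x}$, and $a_x=a_{i,x}$. Call the letters $a_x^{\pm1}$ *new* and the letters of $G$ *old*. For $g\in G$, let $\varphi(gP_x)$ denote the constant value of $\varphi$ on $gP_x$, and set

$$\mu(g)=\max_{gW_{i-1}}\varphi+\min_{gW_{i-1}}\varphi.$$

By (b) at level $i-1$,

$$|2\varphi(gP_x)-\mu(g)|\le1\quad\text{for all }x.\tag{3}$$

Factor the reduced word of $h\in G_i$ as $h=g\,v\,h'$. Here $g$ is its longest prefix of old letters, and $v$ is the longest block of new letters that follows. Any of the three factors may be empty. Let $e(v)$ be the sum of all exponents in $v$. Define

$$\varphi_i(h)=\begin{cases}2\varphi(g)&\text{if }v=1,\\ 2\varphi(gP_x)&\text{if }v\ne1,\ e(v)=0,\text{ and }v\text{ begins with }a_x^{\pm1},\\ \mu(g)&\text{if }e(v)\ne0.\end{cases}$$

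To verify (a) and (b), fix $h=gvh'$. The elements of $hP_{i,y}$ have the form $ha_x^yw$ with $w\in P_x\subseteq G$. There are three cases.

*Case 1: $h'\ne1$.* Then $v\ne1$, and $h'$ begins with an old letter. So does the reduced word of $h'a_x^y$, because new letters cannot cancel old ones. If this word contains a new letter, multiplying by $w$ leaves its first letter intact. Otherwise $h'a_x^yw\in G$. In both situations, $h'a_x^yw$ is trivial or begins with an old letter. Hence the first two factors of $ha_x^yw$ are again $g$ and $v$, and $\varphi_i$ is constant on $hW_i$.

*Case 2: $h=g$.* The first two factors of $ga_x^yw$ are $g$ and $a_x^y$, and $y\ne0$. So $\varphi_i$ equals $\mu(g)$ on all of $hW_i$.

*Case 3: $h=gv$ with $v\ne1$.* Let $v$ begin with $a_{x_0}^{\pm1}$. The exponent sum $e(va_x^y)=e(v)+y$ does not depend on $x$. If it is nonzero, then $\varphi_i$ equals $\mu(g)$ on all of $hP_{i,y}$. If it is zero, there are two possibilities.

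- If $va_x^y=1$, then $x=x_0$ and $ha_x^yw=gw\in gP_{x_0}$. The value of $\varphi_i$ is $2\varphi(gP_{x_0})$.
- If $va_x^y\ne1$, then the first letter of $v$ is not cancelled. Otherwise $va_x^y$ would be a power of $a_x$ with exponent zero. The value of $\varphi_i$ is again $2\varphi(gP_{x_0})$.

Thus $\varphi_i$ is constant on each $hP_{i,y}$. Its values on $hW_i$ lie in $\{\mu(g),2\varphi(gP_{x_0})\}$, and these differ by at most 1 by (3).

This proves (a) and (b). For (c), we have $\varphi_i(1)=2\varphi(1)=2^{i-1}$. Case 2 with $g=1$ gives $\varphi_i=\mu(1)=0$ on $W_i$.

For the last claim, let $w,w'\in W$. Both $h$ and $hw^{-1}w'$ lie in $(hw^{-1})W$, so right multiplication by $w^{-1}w'$ changes $\varphi_\ell$ by at most 1. Hence $\varphi_\ell\le c-1$ on $W(W^{-1}W)^{c-1}$, whereas $\varphi_\ell(1)=c$. ∎

**A Finite Instance.** Given a right action of $G_\ell$ on $\Omega$, join two elements of $\Omega$ if they lie in a common set $\omega W$. Let $\delta$ be the distance in this graph. Call $\omega$ *good* if $\delta(\omega,\omega W)\ge c$.

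**Lemma 4.4.** *There is a right action of $G_\ell$ on a set $\Omega$ of size $\nu=q^{2c\ell^2}$ for which at least $9/10$ of the elements are good.*

*Proof.* Let $\mathcal B=W(W^{-1}W)^{c-1}$. Every neighbor of $\eta\in\Omega$ lies in $\eta W^{-1}W$, and $1\in W^{-1}W$. So an element that is not good is fixed by some member of $\mathcal B$. By Lemma 4.3, all members of $\mathcal B$ are nontrivial. There are at most $q^{c\ell(\ell+1)}$ of them, each of length at most $m=4cq^\ell$.

Let the generators act by independent uniform permutations. We use a standard exposure argument (cf. [7]). Follow a nontrivial reduced word of length at most $m$ from a fixed $\omega$, revealing values of the permutations only when they are needed.

Until the walk repeats an element, each step uses an unrevealed value. This is because no revealed arc touches the current element except the one just traversed, and the word is reduced. The next element is then uniform among at least $\nu-m$ choices, of which at most $m$ have been visited. So the word fixes $\omega$ with probability at most $m^2/(\nu-m)$.

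Since $q\ge2$, $\ell\ge3$, and $c=2^{\ell-1}\ge4$,

$$20m^2|\mathcal B|\le320\,c^2q^{2\ell+c\ell(\ell+1)}\le q^{4\ell+7+c\ell(\ell+1)}\le\nu.$$

A union bound shows that $\omega$ fails to be good with probability at most $2m^2|\mathcal B|/\nu\le1/10$. Some choice of permutations therefore has the stated property. ∎

**Proof of Theorem 4.1.** Put $q=\lfloor(z/k)^{1/(2c\ell^2)}\rfloor\ge1$. Since $2c\ell^2\le36\alpha\log^2\alpha$ and $\ell\le3\log\alpha$, it suffices to show that the size satisfies $s=\Omega(kbq/\ell)$.

If $q=1$, use the uniform metric on $2^b$ points, with $|X|=k$ and $D=\emptyset$. The decoder must return $X$. Hence $2^s\ge\frac23\binom{2^b}{k}\ge\frac23\,2^{kb/2}$, as required.

Assume now that $q\ge2$, and take $\Omega$ from Lemma 4.4. Let $\kappa=\lfloor k/2\rfloor$, $\beta=\lfloor b/2\rfloor\ge3$, and

$$U=[\kappa]\times\Omega\times\{0,1\}^\beta.$$

We call the three coordinates the *copy*, the *location*, and the *label*. Points in different copies are at distance $c$. Distinct points in the same copy, at locations $\omega$ and $\omega'$, are at distance $\min\{c,\max\{1,\delta(\omega,\omega')\}\}$. This is the maximum of the discrete metric and a truncated pseudometric, so it is a metric. Since $\kappa\nu\le z\le2^{b/2}$, names of $b$ bits suffice.

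For each $\omega\in\Omega$, independently draw a uniform tuple $\Lambda_\omega$ of $\kappa$ labels. Let

$$X=\{(j,\omega,\Lambda_{\omega,j}):j\in[\kappa],\ \omega\in\Omega\},$$

so that $|X|=\kappa\nu\le z$. Let $R$ comprise all random bits of the encoder and decoder, and let $M$ be the summary of $X$. For $A\subseteq\Omega$, define the conditional entropy

$$f(A)=H(M\mid\Lambda_{\Omega\setminus A},R)\in[0,s].$$

For $\omega\notin A$, the independence of the labels gives

$$f(\{\omega\}\mid A)=I(M;\Lambda_\omega\mid\Lambda_{\Omega\setminus(A\cup\{\omega\})},R)=\kappa\beta-H(\Lambda_\omega\mid M,\Lambda_{\Omega\setminus(A\cup\{\omega\})},R).\tag{4}$$

This quantity is nonnegative and does not increase as $A$ grows. So $f$ is monotone and submodular.

Fix a good $\omega$, and note that $\omega\notin\omega W$. Let $D$ consist of the points of $X$ located outside $\omega W\cup\{\omega\}$. This set is determined by the labels at those locations.

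In each copy, the survivors form a set of diameter at most 1, together with one point at location $\omega$ whose distance to every other survivor is $c$. Since $2\kappa\le k$, we have $\mathrm{OPT}(X\setminus D)\le1$. Since $c>\alpha$, a correct answer must contain all $\kappa$ points at location $\omega$.

The decoder thus determines $\Lambda_\omega$ from $M$, $R$, and the labels outside $\omega W\cup\{\omega\}$, with error probability at most $1/3$. By Fano's inequality and (4),

$$f(\{\omega\}\mid\omega W)\ge\tfrac23\kappa\beta-1\ge\tfrac13\kappa\beta.$$

Averaging over $\omega$ and applying Lemma 4.2 gives $\frac9{10}\cdot\frac{\kappa\beta}3\le\ell s/q$. Hence $s=\Omega(kbq/\ell)$. ∎

The difficulty does not come only from having to name the centers. It persists when the output is a single number.

**Corollary 4.5.** *Let $\alpha\ge2$, and let $n$ be sufficiently large in terms of $\alpha$. There is a metric space on at most $n$ points with the following property. Suppose Alice holds a subset $X$, Bob holds $D\subsetneq X$, and Alice sends Bob one message. If Bob must output a number between $\mathrm{diam}(X\setminus D)/\alpha$ and $\mathrm{diam}(X\setminus D)$ with probability at least $2/3$, then the message needs*

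$$\Omega\big(n^{1/(36\alpha\log^2\alpha)}/\log\alpha\big)$$

*bits, even with shared randomness.*

*Proof.* Use the same metric with $\kappa=\beta=1$ and $q=\lfloor(n/2)^{1/(2c\ell^2)}\rfloor\ge2$, and identify $U$ with $\Omega\times\{0,1\}$. Draw independent uniform bits $\Lambda_\omega$. Alice's set contains every point $(\omega,0)$, and it contains $(\omega,1)$ exactly when $\Lambda_\omega=1$.

For a good $\omega$, Bob deletes $(\omega,0)$ and all points located outside $\omega W\cup\{\omega\}$. The remaining diameter is at most 1 if $\Lambda_\omega=0$, and it equals $c>\alpha$ otherwise. So Bob learns $\Lambda_\omega$ with probability at least $2/3$.

Define $f$ as before. Fano's inequality gives $f(\{\omega\}\mid\omega W)\ge1-h_2(1/3)>0.08$, where $h_2$ is the binary entropy. Lemmas 4.2 and 4.4 now give $s=\Omega(q/\ell)$. ∎

## 5 Conclusion

For metric $k$-center with $k\ge2$ under oblivious deletions, the exponent of $z/k$ in the optimal summary size lies between $\Omega(1/(\alpha\log^2\alpha))$ and $O(1/\alpha)$ for $\alpha\ge90$. The upper bound uses the deleted points to reconstruct a partition that is too large to store. The lower bound holds for every encoding.

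Two questions remain open. The first is whether the factor $\log^2\alpha$ can be removed. In our proof it comes from the size $q^{\Theta(\log^2\alpha)}$ of the set $W$. The second is how close to 2 the approximation factor can be for a summary of $\tilde O(k+z)$ words.

## References

[1] K. J. Ahn, G. Cormode, S. Guha, A. McGregor, and A. Wirth. 2015. Correlation Clustering in Data Streams. In *ICML*.

[2] S. Baswana and S. Sen. 2007. A Simple and Linear Time Randomized Algorithm for Computing Sparse Spanners in Weighted Graphs. *Random Struct. Algorithms* 30(4).

[3] M. Bellare and J. Rompel. 1994. Randomness-Efficient Oblivious Sampling. In *FOCS*.

[4] M. Ben-Or and P. Tiwari. 1988. A Deterministic Algorithm for Sparse Multivariate Polynomial Interpolation. In *STOC*.

[5] M. de Berg, L. Biabani, and M. Monemizadeh. 2023. k-Center Clustering with Outliers in the MPC and Streaming Model. arXiv:2302.12811.

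[6] A. Blasiak, R. Kleinberg, and E. Lubetzky. 2010. Index Coding via Linear Programming. arXiv:1004.1379.

[7] A. Broder and E. Shamir. 1987. On the Second Eigenvalue of Random Regular Graphs. In *FOCS*.

[8] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. 2023. Ticketed Learning–Unlearning Schemes. arXiv:2306.15744.

[9] J. Giliberti and M. Hajiaghayi. 2026. On Euclidean Diameter in Dynamic Streams. arXiv:2611.33139.

[10] T. F. Gonzalez. 1985. Clustering to Minimize the Maximum Intercluster Distance. *Theor. Comput. Sci.* 38.

[11] C. Guo, S. H.-C. Jiang, R. Krauthgamer, D. P. Woodruff, S. Xie, and S. Zhou. 2026. Adversarially Robust Streaming Algorithms for (k,z)-Clustering. arXiv:2611.07678.

[12] P. Indyk. 2003. Better Algorithms for High-Dimensional Proximity Problems via Asymmetric Embeddings. In *SODA*.

[13] L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. 2005. Universal Approximations for TSP, Steiner Tree, and Set Cover. In *STOC*.

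[14] S. Khanna, A. Padaki, K. Singal, and E. Waingarten. 2025. A Polynomial Space Lower Bound for Diameter Estimation in Dynamic Streams. In *FOCS*. arXiv:2510.04918.

[15] R. Li, Y. Wang, and M. Mathioudakis. 2024. Coresets for Deletion-Robust k-Center Clustering. In *CIKM*.

[16] Y. Minsky, A. Trachtenberg, and R. Zippel. 2003. Set Reconciliation with Nearly Optimal Communication Complexity. *IEEE Trans. Inf. Theory* 49(9).

[17] B. Mirzasoleiman, A. Karbasi, and A. Krause. 2017. Deletion-Robust Submodular Maximization: Data Summarization with "the Right to be Forgotten". In *ICML*.

[18] A. Padaki, K. Singal, and E. Waingarten. 2026. A Near-Optimal Space Lower Bound for Euclidean Diameter Estimation in Dynamic Streams. arXiv:2609.19089.

[19] P. Rolli. 2009. Quasi-morphisms on Free Groups. arXiv:0911.4234.

[20] L. G. Valiant and V. V. Vazirani. 1986. NP Is as Easy as Detecting Unique Solutions. *Theor. Comput. Sci.* 47.
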